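\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[british]{babel}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The number of prudent values in three-player Clobber}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edixhoven and Kosters showed that, with three prudent players and a fixed starting player, Clobber on a graph with $n$ vertices has at most $3n$ different values. We determine how far this bound can be lowered. For $n\geq3$ there are at most $\lfloor(3n-1)/2\rfloor$ values, and we construct graphs with $(3/2-o(1))n$ values. We also show that the $2\times n$ board, with empty squares allowed, has $\Theta(n)$ values. The growth rate for the $1\times n$ board remains open.
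\end{abstract}

\section{Introduction}
Albert, Grossman, Nowakowski and Wolfe~\cite{clobber} introduce their game as follows:

\smallskip
\textit{Clobber is an all-small game usually played on a checkerboard but the rules easily generalize to play on an arbitrary graph.}
\smallskip

The rules extend to three players just as easily. The theory does not, because a player who cannot win may still decide who does. Li~\cite{li}, Propp~\cite{propp} and Cincotti~\cite{cincotti} deal with this in different ways. Edixhoven and Kosters~\cite{ek} proposed \emph{prudent} play, under which every short three-player game with a given starting player has a single \emph{simple value}. They deduced that a Clobber board with $n$ vertices has at most $3n$ values. Their computations for $1\times n$ boards with $n\leq13$ stay well below this bound. We know of no later improvement, nor of an earlier proof that Clobber has infinitely many prudent values.

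We show that the largest number of prudent values on an $n$-vertex graph is $(3/2-o(1))n$. The bound can therefore be halved, and its constant cannot be lowered any further. The extremal graphs are dense, but two rows of a checkerboard already give linear growth.

In our positions each player traces a self-avoiding path, as in the game of Tron~\cite{tron}. The extremal graphs let a player dispute the last move before a small referee, an idea familiar from refereed games~\cite{fk}. We use no results from either source.

Section~\ref{sec:games} recalls prudent values, and Section~\ref{sec:clobber} recalls Clobber and proves the upper bound. In Section~\ref{sec:constructing} we build positions with prescribed values and treat boards with two rows. Section~\ref{sec:attaining} constructs the extremal graphs. We close with some open questions in Section~\ref{sec:conclusions}.

\section{Three-player games}
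\label{sec:games}
Players $1$, $2$ and $3$ move in cyclic order, and their numbers are read modulo $3$. A \emph{round} consists of three turns. A player without a move is skipped, and whoever moves last wins.

The simple values are the symbols $a_i$, where the \emph{base} $a$ is a player and the \emph{exponent} $i$ is a non-negative integer. The value $a_0$ is a win for $a$, and $a_{i+1}$ is a choice by $a$ between $(a+1)_i$ and $(a-1)_i$. We take the ordering and merging rule of~\cite[Section 4.5]{ek} as our definition of prudent play, and restate it using ranks.

\begin{framed}
\begin{definition}
The \emph{$p$-rank} of $a_i$ is $i$ if $a=p$, and $i+1$ otherwise. From worst to best, player $p$ orders the ranks as
\[1,\ 3,\ 5,\ \ldots,\ 4,\ 2,\ 0.\]
If $x$ and $y$ have different $p$-ranks, then $x\vee_p y$ is the better of the two. If they are different values with the same $p$-rank $r$, then $x\vee_p y=p_r$. Finally, $x\vee_p x=x$.

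A finished game won by $a$ has value $a_0$. A position in which $p$ moves has the value obtained by combining the values of all its options with $\vee_p$.
\end{definition}
\end{framed}

The value of a move is that of the position it leads to. Two facts follow directly from the definition.
\begin{itemize}
\item[(V1)] The value of a position in which $p$ moves has base $p$ or is the value of an option.
\item[(V2)] Let $j$ be odd. If $x$ has exponent at least $j$, and $y$ has odd $p$-rank at most $j$, then $x\vee_p y=x$.
\end{itemize}
In particular, options of rank $1$ for the mover can be ignored whenever another option has positive exponent. We often do so without comment.

\begin{framed}
\begin{example}
\label{ex:counter}
A counter runs from $0$ to $2m$. When it is even the mover adds $1$ or $2$, and when it is odd the mover adds $1$. Suppose that, for every $q$, reaching $2m$ with $q$ to move has value $q_e$. Then the counter $2m-2i$ with $q$ to move has value $q_{e+i}$. Indeed, by induction its two options have values $(q+1)_{e+i-1}$ and $(q+2)_{e+i-1}$.
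\end{example}
\end{framed}

\section{Clobber}
\label{sec:clobber}
Each vertex of a finite graph is empty or holds one token of some player. A move takes one of the mover's tokens to an adjacent vertex holding another player's token, and removes the latter. Let $\nu(G)$ be the number of prudent values of positions on the graph $G$ with player $1$ to start.

Example~\ref{ex:counter} spends up to two moves on each unit of the exponent. Clobber cannot do better.

\begin{framed}
\begin{theorem}
\label{thm:upper}
If $G$ has $n\geq3$ vertices, then $\nu(G)\leq\lfloor(3n-1)/2\rfloor$.
\end{theorem}
A player who cannot move never moves again. The other two then only choose between their own win and each other's, so the value has exponent $0$. In a position of positive exponent all three players can therefore move, and there are at least three tokens.

Let such a position have value $a_i$ with $q$ to move, and take $d\in\{0,1,2\}$ with $d\equiv a-q \pmod 3$. We show by induction that it has at least $2i+1+d$ tokens. If some option has value $a_i$, then that option has one token fewer and its $d$ is at most one smaller, so we are done. Otherwise $a=q$, and some option has value $(q+2)_{i-1}$. For $i\geq2$ that option has at least $2(i-1)+2$ tokens, as required. For $i=1$ we already have three tokens.

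Counting the three values of exponent $0$ as well, we obtain
\[\nu(G)\leq3+\sum_{d=0}^{2}\Bigl\lfloor\frac{n-1-d}{2}\Bigr\rfloor=\Bigl\lfloor\frac{3n-1}{2}\Bigr\rfloor.\]
\end{framed}

For $n=6$, $11$ and $13$ this gives $8$, $16$ and $19$. The numbers computed in~\cite{ek} for the $1\times n$ board are $7$, $13$ and $14$.

\section{Constructing values}
\label{sec:constructing}

\subsection{Races}
A \emph{race} is a position whose occupied vertices are divided into three \emph{seas}, with no edges between different seas. Sea $p$ contains one token of player $p$, the \emph{runner}, and otherwise only tokens of player $p-1$. Every runner must have an occupied neighbour.

Player $q$ has two kinds of move: a \emph{step} with their own runner, or a \emph{capture} of runner $q+1$. An \emph{exit} is a step after which the runner has no occupied neighbour. Every other step leads to another race. A player is \emph{armed} if they have an exit, and \emph{cornered} if all their steps are exits.

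\begin{framed}
\begin{lemma}
\label{lem:exit}
In a race with $q$ to move, a capture has value $(q-1)_0$. The value of an exit is given by the following cases, which also define its \emph{loser}.
\begin{itemize}
\item If $q-1$ is unarmed, the value is $(q+1)_0$ and the loser is $q$.
\item If all three players are armed and $q-1$ or $q+1$ is cornered, the value is $(q+1)_1$ and the loser is $q+1$.
\item Otherwise the loser is $q-1$. The value is $q_0$ if $q-1$ is cornered, and $(q-1)_1$ if not.
\end{itemize}
The race itself has positive exponent, unless $q$ is armed and the value is $q_0$.
\end{lemma}
Take $q=1$. After a capture, player $2$ must capture runner $3$, and player $3$ then captures runner $1$ and wins.

After an exit, player $2$ has up to three kinds of move. A capture has value $1_0$, as player $1$ captures next. An exit has value $3_0$ if player $3$ is armed, and $2_0$ if not. After any other step by player $2$, player $3$ must step: an exit lets player $1$ win, and a non-exit lets player $2$ win. Such a step by player $2$ thus has value $2_0$ if player $3$ is unarmed, $1_0$ if player $3$ is cornered, and $3_1$ otherwise. Combining these values with $\vee_2$ gives the three cases.

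The last claim follows by induction. There is a capture, of value $(q-1)_0$, and at least one step. Every step has positive exponent, has value $(q+1)_0$, or is an exit of value $q_0$.
\end{framed}

A \emph{run} is a sequence of steps, played in turn, that ends with its first exit. The next lemma lets us bound values by giving strategies for runs.

\begin{framed}
\begin{lemma}
\label{lem:two}
Consider a race and a player $v$, and put $a=v+1$ and $b=v+2$. Suppose that $a$ has a strategy under which $a$ is not the loser of any run. Suppose also that $b$ has a strategy such that $v$ is the loser of every run following both strategies. Then the value lies in $\{v_1,a_0,a_2\}$. In particular, its $v$-rank is $1$ or $3$.
\end{lemma}
Let $E=\{a_0,a_2,v_1,b_1\}$, the set of values of $a$-rank $0$ or $2$. We first show by induction that every race reachable under $a$'s strategy has its value in $E$, or has value $v_0$ with $v$ to move. When $a$ moves, the prescribed option lies in $E$, and hence so does the value. When $v$ moves, all steps lie in $E\cup\{v_0\}$ and captures have value $b_0$, so the value lies in $E\cup\{v_0\}$. When $b$ moves, all steps lie in $E\cup\{v_0\}$ and captures have value $a_0$, so the value lies in $E$.

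Next we use induction on the races reachable under both strategies. When $a$ moves, one option lies in $\{v_1,a_0,a_2\}$, and hence so does the value. When $v$ moves, all steps lie in this set, and together with a capture they give $v_1$ or $a_2$. When $b$ moves, the prescribed option therefore has value $v_1$ or $a_2$. All options lie in $E\cup\{v_0\}$, and $b$ prefers $v_1$ to $a_2$ and $a_2$ to the rest of this set.
\end{framed}

\subsection{Tracks}
A \emph{track} is a triple of rooted graphs in which each root has a neighbour. Attach a path to each root, place runner $p$ at the far end of the $p$-th path, and fill the other vertices to obtain a race. Suppose that runner $p$ will reach their root at move $t_p$. The \emph{lags}
\begin{equation}
\label{eq:lag}
\lambda_p=(t_p-t_{p+1}-2)/3
\end{equation}
are integers with sum $-2$, and every such vector $\lambda$ can be arranged. The steps towards the roots are forced and do not change the value. The value therefore depends only on $\lambda$. We call it $V(\lambda)$. It has positive exponent by Lemma~\ref{lem:exit}.

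A \emph{post} is a vertex to which we attach an extra leaf, so that a runner standing on it is armed. Write $d_p=e_p-e_{p-1}$, where $e_1,e_2,e_3$ are the unit vectors.

\begin{framed}
\begin{lemma}
\label{lem:pieces}
Fix a finite set $X$ of lag vectors, a player $p$ and integers $f$ and $\delta$ with $|\delta|\geq2$. There are two pieces that can be put in front of any track, changing $V$ into $V'$ as follows for $\lambda\in X$.
\begin{itemize}
\item A \emph{check} on $p$: $V'(\lambda)=V(\lambda)\vee_{p+1}p_1$ if $\lambda_p=f$, and $V'(\lambda)=V(\lambda)$ otherwise.
\item A \emph{fork} for $p$: $V'(\lambda)=V(\lambda)\vee_pV(\lambda+\delta d_p)$.
\end{itemize}
\end{lemma}
Start from three paths of length $2D$, with $D$ large in terms of $X$, $f$ and $\delta$.

For a check, put a post at distance $D$ along path $p$ and one at distance $D+f$ along path $p+1$. Player $p+1$ is to move with both players armed exactly when $\lambda_p=f$. The exit then has value $p_1$. Every other exit has rank $1$ for its mover.

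For a fork, join the ends of a middle edge of path $p$ by a detour with $|\delta|$ interior vertices. If $\delta<0$, also lengthen the other two paths by $|\delta|$. The two routes give the lags $\lambda$ and $\lambda+\delta d_p$. Entering the detour backwards leads to an exit while the others are unarmed. This has value $p_1$ and can be ignored.
\end{framed}

A check that applies gives $p_1$ or $(p+1)_2$. We can therefore \emph{forbid} some values of $\lambda_p$ by placing checks on $p$ directly after a fork for $p$. By (V2), a forbidden route does not affect the value, as long as the other route has exponent at least $3$.

Let $\Omega$ be the set of lag vectors with $\lambda_2$ and $\lambda_3$ divisible by $4$. A sequence of checks and forks is \emph{narrow} if all its forks have $|\delta|=2$.

\begin{framed}
\begin{lemma}
\label{lem:routing}
Let $X,Y\subset\Omega$ be finite. For each $\lambda\in X$, choose a player $p(\lambda)$ and two targets $\lambda',\lambda''\in Y$, possibly equal. There is a narrow sequence which, in front of any track whose values on $Y$ have exponent at least $3$, gives
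\[V'(\lambda)=V(\lambda')\vee_{p(\lambda)}V(\lambda'')\qquad(\lambda\in X).\]
\end{lemma}
We follow the finite set of possible lag vectors, or \emph{states}, in the order of play. Every state will have a permitted route at every fork. Backward induction from $Y$ then shows that all states have exponent at least $3$, and that forbidden routes can be ignored.

Fix a value $\xi$ taken by $\lambda_p$. Use a fork for $p$ with $\delta=2$, forbidding $\xi$ and forbidding $\xi'+2$ for every other value $\xi'$ taken by $\lambda_p$. Use a second such fork, forbidding all outcomes congruent to $\xi+2$ modulo $4$. This \emph{slides} the states with $\lambda_p=\xi$ by $4d_p$ and fixes the others. If we do not forbid $\xi$, then player $p$ chooses whether to slide. With $\delta=-2$ we slide the other way.

Use the integer coordinates $(x,y,z)=(\lambda_1+2,\lambda_2,\lambda_3)/4$, which have sum $0$. By repeated slides we can apply any strictly increasing map to the values taken by $x$, while keeping $y$ fixed. The same holds for $y$ with $z$ fixed, and for $z$ with $x$ fixed. These operations are reversible. They take any $N$ distinct numbered states to a standard arrangement:
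\begin{enumerate}
\item Multiply $z$ by a large number, so that the values of $y$ become distinct.
\item Spread out $y$ until the gaps in $y$ are much larger than $N^2$ and all $|z|$.
\item Adjust $x$ so that state $i$ has $z=Ni$. This preserves the order of $x$.
\item Compress $y$ so that state $i$ has $y=\pi(i)$, for a permutation $\pi$ of $1,\dots,N$.
\item Change $z$ to $Ni+\pi(i)$, which makes $y=0$. Then change $x$ to $-i$.
\end{enumerate}
Hence we can rearrange the states by any injective map into $\Omega$.

Now move the states far apart in all three coordinates. Split each state $\lambda$ in two by a slide at the choice of $p(\lambda)$, and assign the two targets to the results. Place the states with a common target consecutively on a line in direction $d_1$, using disjoint ranges of $x$ for different targets. Merge each group by slides, and move the merged states to their targets.
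\end{framed}

To apply this we need some values of exponent $3$ to start from.

\begin{framed}
\begin{lemma}
\label{lem:base}
There are $\lambda^1,\lambda^2,\lambda^3\in\Omega$ and a narrow sequence which, in front of any track, gives $V'(\lambda^c)=c_3$ for $c=1,2,3$.
\end{lemma}
Suppose that three consecutive checks, on $a-1$, $a+1$ and $a-1$, all apply to a state. Working backwards, its value becomes $(a-1)_1$ or $a_2$, then $(a+1)_1$, and then $a_2$. These checks thus overwrite the value of that state by $a_2$.

Choose the $\lambda^c$ far apart in every coordinate. For each $c$, use a fork for $c$ with $\delta=2$, and forbid the other two states to move. Follow it by the checks that give $\lambda^c$ the value $(c+1)_2$, and then by those that give $\lambda^c+2d_c$ the value $(c-1)_2$. The first three checks are on $c$ and $c-1$, so they do not apply to $\lambda^c+2d_c$. The fork now gives $\lambda^c$ the value $c_3$. It preserves any value of exponent $3$ that the other two states already have.
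\end{framed}

\subsection{Boards with two rows}

\begin{framed}
\begin{theorem}
\label{thm:rows}
The $2\times n$ board has $\Theta(n)$ prudent values. More precisely, there is an $\varepsilon>0$ such that every $a_i$ with $3\leq i\leq\varepsilon n$ occurs on it with player $1$ to start.
\end{theorem}
Apply Lemma~\ref{lem:routing} with $X=Y=\{\lambda^1,\lambda^2,\lambda^3\}$, letting player $c$ choose between $\lambda^{c+1}$ and $\lambda^{c-1}$ in state $\lambda^c$. The resulting sequence turns the values $c_j$ into $c_{j+1}$ for every $j\geq3$. Take $i-3$ copies of it, followed by the sequence of Lemma~\ref{lem:base} and three single edges. This track has $O(i)$ vertices and $V(\lambda^a)=a_i$.

Lay the three main paths in the top row, separated by empty columns. A leaf occupies the square below its post, and a detour occupies the two squares below its edge. These are far apart, so no unwanted adjacencies arise. All other squares stay empty. The upper bound is Theorem~\ref{thm:upper}.
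\end{framed}

On general graphs we can also remove the restriction to $\Omega$.

\begin{framed}
\begin{lemma}
\label{lem:any}
Every function from a finite set of lag vectors to values of exponent at least $3$ is a restriction of the function $V$ of some track.
\end{lemma}
By Lemma~\ref{lem:base} and repeated use of Lemma~\ref{lem:routing}, a single track takes all the required values on $\Omega$. One more use of Lemma~\ref{lem:routing} proves the claim for subsets of $\Omega$.

It remains to move arbitrary states injectively into $\Omega$. Take a fork for $p$ with very large $\delta$, and forbid all outcomes except $\xi+\delta$ and the old values of $\lambda_p$ other than $\xi$. This moves exactly the states with $\lambda_p=\xi$, and identifies no two states. In this way we make each value of $\lambda_3$ divisible by $4$. We then do the same for $\lambda_2$, which leaves $\lambda_3$ unchanged.
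\end{framed}

\section{Attaining the bound}
\label{sec:attaining}
To match Theorem~\ref{thm:upper} we must play Example~\ref{ex:counter} using about one vertex per move. We let the runners signal the counter by their steps in large cliques, following a \emph{script}. The rules of Clobber do not enforce the script. We therefore add routes along which any player can force everyone onto a track that judges the last move.

Fix an even $k\geq2$, and let $g$ be large in terms of $k$. We use the generous constants
\[L_p=10^5p,\qquad S_p=10^4p,\qquad A_p=\{0,\,10^p,\,3\cdot10^p\}\qquad(p=1,2,3).\]
The three positive differences within $A_p$ are distinct, and at most $3000$.

\subsection{The script}
The \emph{core} of sea $p$ is a chain of $k$ corridors and $k$ cliques, alternating and starting with a corridor. A \emph{corridor} is a path with vertices numbered $1,\dots,10^6$ and with posts at $L_p+A_p$. Its ends are adjacent to all vertices of the preceding clique, if there is one, and of the following clique, respectively. Each clique consists of a class of $10^6$ spare vertices and the following classes of $g$ vertices each:
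\[
K(\gamma,x)\quad(0\leq\gamma\leq k,\ 1\leq x\leq2k),\qquad
T(\gamma),\ M(\gamma,j)\quad(1\leq\gamma\leq k,\ 1\leq j\leq3).
\]
It thus has $B=(2k^2+6k)g+10^6$ vertices. Every class of every clique, and every corridor vertex, has its own \emph{label}. The number of labels does not depend on $g$.

The runners start on the first vertices of their cores, with player $1$ to move. According to the script they walk through each corridor and play \emph{bouts} in each clique. A bout of \emph{grade} $\gamma$ opens with six steps, two by each player, to the classes
\[T(\gamma),\ M(\gamma,1),\ T(\gamma),\ M(\gamma,2),\ T(\gamma),\ M(\gamma,3).\]
The players then run the counter of Example~\ref{ex:counter} from $0$ to $6k$. A player who raises it to an even number $t$ steps to $K(\gamma,\lceil t/3\rceil)$. A player who raises it to an odd number $t$ steps to any $K(\gamma',\lceil t/3\rceil)$ with $\gamma'<\gamma$.

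The first bout in a clique has grade $1$. After a bout of grade $\gamma$, the mover may start another bout of that grade if $T(\gamma)$ is not exhausted. They may instead start a bout of grade $\gamma+1$ if $\gamma<k$, or enter the next corridor if $\gamma=k$ and there is one. The others must follow. Steps and positions that obey the script are called \emph{legal}.

A bout never runs out of vertices. Each player uses one vertex of $T(\gamma)$ in it, so a clique sees at most $g$ bouts of each grade. Successive counter values signalled by one player differ by at least $3$, so that player uses each index $x$ at most once per bout. The $g$ vertices of $K(\gamma,x)$ therefore suffice for even $t$. For odd $t$ there are $g\gamma$ eligible vertices, and fewer than $g\gamma$ earlier bouts in the clique.

The \emph{snapshot} of a position with all runners in their cores consists of the mover and the labels of the three runners' vertices. It is \emph{legal} if it is the snapshot of some legal position.

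\begin{framed}
\begin{lemma}
\label{lem:snapshot}
A step within the core from a legal position is legal if and only if the resulting snapshot is legal.
\end{lemma}
We show that the labels of the last two legal steps determine which labels the script allows next. The label of the new step can then be judged from the snapshot alone.

Suppose both steps signalled counter values, say $t'<t$. At least one value is even, so the grade of the bout is the larger of the two first indices, and a smaller first index marks an odd value. We thus know both parities, and hence $t-t'\in\{1,2\}$. We also know $\lceil t'/3\rceil$ and $\lceil t/3\rceil$. The only possible ambiguity is between $(t',t)$ and $(t'+2,t+2)$. It would require $t'\equiv t\equiv1\pmod3$, which is impossible.

If a label $M(\gamma,j)$ occurs, the two labels show how far the bout has progressed. If a label $T(\gamma)$ or a corridor label follows a counter signal, or $T(1)$ follows a corridor label, then a bout or corridor has just begun. Finally, two corridor labels allow at most two next labels, of which the mover can reach only the legal one.
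\end{framed}

\subsection{Lanes}
We complete sea $p$ with the following parts.

\emph{Hubs.} For every label we add two hubs, each adjacent to all core vertices with that label. The hubs of a vertex immediately before a corridor post are themselves posts. Number the hubs $1,\dots,h$.

\emph{Lanes.} Each hub has its own lane to a vertex $m_p$ common to all lanes. The lane is a path from the hub to a \emph{junction}, followed by internally disjoint paths of equal length from the junction to $m_p$. These are its \emph{branches}, numbered $0,\dots,S_p$. We measure \emph{depth} along the lane, giving the neighbour of the hub depth $0$. The junction has depth $L_p-10^4$. Along the lane of hub $i$, the vertex $m_p$ has depth $10^6+i(10h)^p$. Branch $s$ has posts at the depths $L_p+s+A_p$. The three posts on a branch, or on a corridor, form a \emph{trap}.

\emph{The comb.} This is a path of length $3B$ from $m_p$ to the root of the $p$-th graph of a track, which we specify below.

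\emph{Teeth.} A tooth is a pendant path of $10^4$ vertices whose first vertex is a post. We attach one to $m_p$ and to each of the next $2B$ vertices of the comb. In sea $p+1$ we also attach one to every lane vertex of depth $d-1$, whenever
\begin{equation}
\label{eq:teeth}
d\geq L_p\quad\text{and}\quad d\notin L_p+A_p.
\end{equation}

A player \emph{commits} by stepping from a hub onto its lane. Let $t_p$ now denote the move at which $p$ first commits, or $\infty$ if this never happens. As in~\eqref{eq:lag}, put $\mu_p=(t_p-t_{p+1}-2)/3$. A player $p$ who commits is \emph{on time} if $\mu_p\leq0$, that is, if $t_p\leq t_{p+1}+2$. When $p$ steps to depth $d$, the preceding step of $p+1$ was to depth $d+\mu_p$, provided that $p+1$ is walking outwards along a lane.

If all three players are on time, then $\mu$ is a cyclic shift of $(0,-1,-1)$ or $(0,0,-2)$. We assign a \emph{verdict} to both cases.
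\begin{itemize}
\item Players $q$, $q+1$, $q-1$ commit in consecutive moves. The verdict is $q_5$ if the labels of their hubs, with mover $q$, form a legal snapshot. Otherwise it is $(q-1)_3$.
\item Players $q$, $q-1$, $q+1$ commit at intervals of two moves. The verdict is $(q+1)_3$.
\end{itemize}
If the players use hubs $i_1,i_2,i_3$, they reach the track with lags $\mu_p+\ell_p-\ell_{p+1}$, where $\ell_p=i_p(10h)^p$. These lags determine $\mu$ and the three hubs, as one sees from their signed digits in base $10h$. By Lemma~\ref{lem:any} we can choose the track so that its value is the verdict.

For fixed $k$ there are only finitely many possible verdict functions. The number of vertices outside the cliques, the combs and the combs' teeth is therefore at most some $C$ depending only on $k$. We take $g$ so large that $B>10C$.

\subsection{Standard play}
In the next three lemmas, rounds are counted from some legal position. During the first $4\cdot10^5$ rounds nobody can reach $m_p$ or come close to exhausting a clique. In that period a runner is armed only on a post or just before the tip of a tooth, and is cornered only in the latter case. During the first $20$ rounds no two players are armed at once, because the corridor traps of different seas are far apart. An exit in those rounds has its own mover as loser.

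The \emph{standard strategy} for a player $p$ who is on time is to commit as soon as possible and walk to the track. At the junction, $p$ takes branch $-\mu_p$ if $\mu_p\geq-S_p$. Otherwise $p$ takes branch $0$ or $S_p-3000$, as explained below. By then $p$ knows which case applies.

The only departure from this route is an \emph{attack}. If a tooth is available, $p+1$ is unarmed, and every step of $p-1$ leads to a post, then $p$ enters the tooth and exits at the next turn.

\begin{framed}
\begin{lemma}
\label{lem:safe}
A player $p$ who follows the standard strategy, commits within $20$ rounds and is on time is not the loser of any run that ends before a runner reaches the track.
\end{lemma}
During an attack both opponents are unarmed at their turns, and $p-1$ is armed when $p$ exits. So $p$ is not the loser. Apart from that, after committing, $p$ is armed only on the three posts of their branch. By Lemma~\ref{lem:exit} it suffices that, whenever $p$ steps onto one of these, $p+1$ is unarmed and is not cornered after replying.

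For the prescribed branches, a post of depth $d$ has $d+\mu_p\leq L_p+3000$. Player $p+1$ is then far from the tip of every tooth, and so cannot become cornered. It remains to see that $p+1$ is not on a post.

If $\mu_p\geq-S_p$, then $d+\mu_p\in L_p+A_p$. At these depths sea $p+1$ has neither a trap nor the first vertex of a tooth.

If $\mu_p<-S_p$, then $d+\mu_p<L_p$, so $p+1$ has not entered a tooth. Consider the moment when $p$ chooses a branch. Player $p$ will pass the trap within $4\cdot10^4$ rounds. If $p+1$ has not committed, the only posts within their reach belong to a corridor they have already entered, or to its hubs. If $p+1$ has committed, only their lane's traps matter, and only when $L_{p+1}<L_p$, that is, when $p=3$. In either case $p$ knows an interval containing all the dangerous times. Its length is at most $3000$ rounds in the first case and $13000$ in the second. The traps on branches $0$ and $S_p-3000$ are separated by at least $S_p-6000$ rounds, which is longer. Player $p$ chooses a branch whose trap avoids the interval.
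\end{framed}

If all three players are on time and follow the standard strategy, nobody attacks: by~\eqref{eq:teeth}, the teeth are missing at exactly the relevant moments. The next lemma shows that lateness and other deviations are punished.

\begin{framed}
\begin{lemma}
\label{lem:punish}
Let $v$ have just made a non-exit step, and put $a=v+1$ and $b=v+2$. The value lies in $\{v_1,a_0,a_2\}$ in each of the following situations.
\begin{enumerate}
\item[(i)] At most $10$ rounds have passed, and $v$ is in the core. Player $a$ is on a hub or committed at their last turn. Player $b$ is on a hub, is next to an unused hub, or has committed. If $a$ commits as soon as possible, then $t_b\geq t_a-2$.
\item[(ii)] All three players committed on time within $10$ rounds, and $v$'s step is the first departure from the standard strategies since then.
\end{enumerate}
Consequently, once all three players have committed on time within $10$ rounds, the value is the verdict.
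\end{lemma}
Give $a$ and $b$ the standard strategy. In (i), let the next move be move $t$. Then $t_a\leq t$ and $t_v\geq t+5$, so $\mu_v\geq1$. Player $a$ is on time whatever the others do. The standard strategy gives $t_b\leq t+4$, so $b$ is on time when following it. In (ii) both are on time by assumption. By Lemmas~\ref{lem:two} and~\ref{lem:safe}, it now suffices to prove that every run in which $a$ follows the standard strategy ends before a runner reaches the track.

If $v$ has just entered a tooth, the run ends within $10^4$ rounds, and every runner is still at least $B-C-10^4$ steps from the track. In the remaining cases, suppose that the run lasts until round $2B$. Up to that round nobody reaches the track, and $a$ does not pass the last tooth. We derive a contradiction.

Call a post visited by $v$ \emph{covered} if $a$ had a tooth available two moves before the visit. We claim that $v$ passes two covered posts of one trap before round $B+3C$. If $v$ walks outwards along branch $s$, put $e=s+\mu_v$. By~\eqref{eq:teeth}, the post corresponding to $\alpha\in A_v$ is covered when $e+\alpha\geq0$ and $e+\alpha\notin A_v$. At least two posts are therefore covered if $e\geq1$ or $e\in\{-1,-2\}$. This includes every branch in (i) and every wrong branch in (ii). Once $a$ has reached depth $4\cdot10^5$, all posts are covered. This settles the only other deviation in (ii), which is to turn back into a branch at $m_v$. Finally, suppose in (i) that $v$ passes no trap on a branch. In the $B+C+1$ rounds after $a$ reaches depth $4\cdot10^5$, player $v$ must then visit two cliques, and so walks forwards through a corridor. This proves the claim.

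Just before each of these two posts, every step of $v$ leads to a post: the post of the trap, the first vertex of a tooth, or a hub with a leaf. As $a$ did not attack, $b$ was armed at both moments. These moments are $10^v$, $2\cdot10^v$ or $3\cdot10^v$ rounds apart, and $b$ makes more than $10^4$ further steps after them.

We list the exits that $b$ can have. A corridor vertex is never an exit, since neither of its two hubs can have been passed without visiting it. A hub or lane vertex can be an exit only for a runner inside one of the paths forming a lane, who then has at most $10^4$ steps left. The same bound holds for a runner on a tooth. So at both moments $b$ stands on a post of a trap, stands on a hub with a leaf, or has the last occupied vertex of a clique as an exit.

The last possibility occurs at most once per clique. Different cliques and traps, with each hub that has a leaf counted as part of its corridor's trap, are more than $3000$ steps apart. Both moments therefore belong to one trap of sea $b$. But then the number of rounds between them is $j\cdot10^b$ or $j\cdot10^b+2$ with $0\leq j\leq3$. As $b\neq v$, this is a contradiction.

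For the final statement, follow the three standard strategies to the track. Every alternative move on the way has rank $1$ or $3$ for its mover. By (V2) and backward induction, the value is the verdict throughout.
\end{framed}

\subsection{Challenges}
A step to a hub now acts as a challenge of the preceding move.

\begin{framed}
\begin{lemma}
\label{lem:challenge}
Let $q$ be the mover after at most two steps within the cores from a legal position. A step to a hub has value $q_5$ if the snapshot is legal, and $(q-1)_3$ if it is not.
\end{lemma}
All positions below arise within $10$ rounds, so captures and exits have exponent $0$ and rank $1$ for the mover. We start with an auxiliary claim.

\smallskip
$(*)$ \emph{Suppose that $r$ is to move, that $r$ and $r-1$ are on hubs, and that $r+1$ is in the core next to an unused hub. Then committing has value $(r+1)_3$.}
\smallskip

After $r$ commits, let $r+1$ step to a hub, $r-1$ commit, $r$ walk on, and $r+1$ commit. The verdict is $(r+1)_3$. Any other non-exit step leaves its mover in the core, in situation (i) of Lemma~\ref{lem:punish}. So (V2) proves $(*)$.

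Now let $q$ step to a hub. In the main line, $q+1$ and $q-1$ step to hubs and then all three commit. This gives the stated verdict. Deviations at the last four of these moves again fall under Lemma~\ref{lem:punish}(i). It remains to consider $q+1$ replying with a step in the core. We show that this reply has its value in
\[Z=\{(q+1)_1,\ q_2,\ (q+1)_3,\ q_4\}.\]
That suffices, because these values have odd $(q+1)$-rank and both verdicts have even $(q+1)$-rank.

Suppose that $q-1$ next steps to a hub. By $(*)$, player $q$ then has an option $(q+1)_3$, so the value lies in $Z\cup\{q_0,(q-1)_1\}$. No option has value $q_0$, by Lemma~\ref{lem:exit}. By (V1), the value $(q-1)_1$ would require a return of $q$ to the core, followed by a move of $q+1$ with that value. After such a return, $q$ is still next to an unused hub. A step of $q+1$ in the core has its value in $\{(q+1)_1,(q-1)_0,(q-1)_2\}$ by Lemma~\ref{lem:punish}(i). A step of $q+1$ to a hub gives $q-1$ an option $q_3$ by $(*)$, so it does not have value $(q-1)_1$ either. Thus the steps of $q-1$ to a hub have values in $Z$.

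The steps of $q-1$ in the core have values in $\{(q-1)_1,q_0,q_2\}$ by Lemma~\ref{lem:punish}(i). So every option of $q-1$ lies in $Z$ or has $(q-1)$-rank $1$. The members of $Z$ have the distinct $(q-1)$-ranks $2,3,4,5$, and hence the combined value lies in $Z$.
\end{framed}

\begin{framed}
\begin{lemma}
\label{lem:script}
For every $i$ with $5\leq i\leq5+3k^3g$, some legal position has value $p_i$, where $p$ is its mover.
\end{lemma}
Consider a legal position with $p$ to move, and put $q=p+1$. A step to a hub has value $p_5$. After an illegal step in the core, $q$ has an option $p_3$ by Lemmas~\ref{lem:snapshot} and~\ref{lem:challenge}. The illegal step therefore has its value in
\[\{q_0,\ q_2,\ q_4,\ p_1,\ p_3,\ (q+1)_1\}.\]
By (V1), the last of these would have to be the value of a step of $q$ in the core. That is impossible, since $q+1$ could answer by a step to a hub, which has exponent at least $3$. The other five values have odd $p$-rank at most $5$. By (V2), the value of the legal position is obtained by combining $p_5$ with the values of the legal steps only. By induction all legal positions have exponent at least $5$, so $p_5$ matters only when there is no legal step.

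We claim that between bouts the value is $p_{5+3kR}$, where $p$ is the mover and $R$ is the largest number of bouts that can still be played. This holds for $R=0$. Otherwise, each legal choice leads to the start of a counter with $p$ again to move, since openings and corridors take whole rounds. By induction and Example~\ref{ex:counter}, that choice has value $p_{5+3kR'}$, where $R'\leq R$ is the largest number of bouts it allows. These exponents are odd, as $k$ is even. Player $p$ therefore prefers the largest one, which has $R'=R$.

Initially $R=k^2g$. In a play with this many bouts, the positions with an even counter give all the stated exponents.
\end{framed}

We can now count the values.

\begin{framed}
\begin{theorem}
\label{thm:main}
The maximum of $\nu(G)$ over all graphs $G$ with $n$ vertices is $(3/2-o(1))n$.
\end{theorem}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take the graph constructed above, and attach one new empty pendant vertex to one vertex of each label in each sea.

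Take a legal position of value $p_i$ with $p$ to move. Vertices of the same class are interchangeable, so we may assume that each runner stands next to a new vertex. Move runner $p-1$ back onto its new vertex, put a sea token in its place, and give the turn to $p-1$. The only step restores the legal position, so the value is still $p_i$. Repeating this with runner $p-2$ gives the value $p_i$ with the third possible mover. After renaming the players cyclically, all of $1_i$, $2_i$ and $3_i$ occur with player $1$ to start. By Lemma~\ref{lem:script}, the graph has at least $9k^3g$ values.

Each sea has $kB$ clique vertices. Its comb and the comb's teeth have $cB+O(1)$ vertices, where $c=3+2(10^4+1)$. The graph therefore has
\[3(k+c)(2k^2+6k)g+O_k(1)\]
vertices. For large $n$, take the largest $g$ for which it has at most $n$ vertices, and add empty vertices to reach $n$. This gives
\[
\liminf_{n\to\infty}\ \max_{|G|=n}\frac{\nu(G)}{n}\ \geq\ \frac{3k^3}{(k+c)(2k^2+6k)}
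\]
for every even $k$. The right-hand side tends to $3/2$ as $k\to\infty$.
\end{framed}

\section{Conclusions and further research}
\label{sec:conclusions}
For three prudent players and a fixed starting player, the bound of $3n$ Clobber values from~\cite{ek} can be lowered to $\lfloor(3n-1)/2\rfloor$, and on general graphs the constant $3/2$ is optimal. No sublinear bound holds even for boards with two rows. Both lower bounds use only races, in which every pair of adjacent opposing tokens involves one of just three runners.

The main remaining case is the $1\times n$ board. Our constructions need cycles and vertices of degree three, and we do not know whether the number of values on a single row is unbounded. We have also made no attempt to optimise the constant for two rows. Finally, it would be interesting to know whether the maximum over all graphs is $3n/2-O(1)$.

\end{document}
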